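# The Price of Replacing a Learnt Similarity by a Dot Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021) compare neural collaborative filtering (NCF) with matrix-factorization collaborative filtering (MCF) through their norm-constrained solutions. They measure MCF by a matrix norm, and NCF by the product $R$ of the embedding radius and the layers' Frobenius norms. We ask how the two measures convert: how large must a dot-product model be to reproduce an NCF of budget $R$? With one hidden layer, the required norm is $\Theta(R)$. With two hidden layers, the norm and dimension needed to reproduce the scores jump to $\exp(\Theta(R^{2/3}))$. Further depth changes the exponent by at most a logarithmic factor, whatever the widths and the numbers of users and items. Lastly, reproducing only the binary labels is essentially as hard: two hidden layers can force dimension $\exp(\tilde\Omega(R^{2/3}))$, even if the dot product may use an arbitrarily small margin.

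## 1. Introduction

Collaborative filtering combines a user embedding and an item embedding into a score. MCF uses the dot product, while NCF uses a feed-forward network (He et al., 2017). The debate between them has centered on whether the network can imitate the dot product, which Rendle et al. (2020) found difficult in practice.

Xu et al. (2021) argue that the relevant objects are the max-margin solutions associated with gradient descent. Their generalization bounds therefore use the nuclear norm for MCF and a product of norms for NCF. These quantities are in different units, and the bounds do not say how large one must be when the other fits the same data. The conversion from NCF to MCF also matters for retrieval, since inner-product search can serve a learnt similarity only after it has been rewritten as a dot product. This leads to three questions:

**1.** does a network with one hidden layer ever achieve a better margin than a dot product;

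**2.** how much can additional layers gain under a fixed norm budget;

**3.** does the gain survive if the dot product only has to reproduce clicks and non-clicks?

Our contributions are as follows.

**1.** An NCF with one hidden layer is exactly a dot product of no larger norm. This bound is tight up to a constant (Theorem 1).

**2.** An NCF of any depth is entrywise close to a dot product of dimension and norm $\exp(O(R^{2/3}\log R))$. With two hidden layers the logarithm can be removed, and the result is tight (Theorems 2 and 3).

**3.** Two hidden layers can separate labels for which every dot product needs dimension and norm $\exp(\tilde\Omega(R^{2/3}))$ (Theorem 4).

The table gives the worst-case price. In the last two rows it applies to both dimension and norm. Tildes hide powers of $\log R$.

| Hidden layers | Matching scores | Matching labels |
|---|---|---|
| one | norm $\Theta(R)$ | norm $\Theta(R)$ |
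| two | $\exp(\Theta(R^{2/3}))$ | $\exp(\tilde\Theta(R^{2/3}))$ |
| unrestricted | $\exp(\tilde\Theta(R^{2/3}))$ | $\exp(\tilde\Theta(R^{2/3}))$ |

## 2. Related Work

Rank, nuclear norm and max norm are the standard complexity measures for MCF (Srebro & Shraibman, 2005). Recent work on retrieval studies the dimension and margin needed for prescribed relevance patterns (Weller et al., 2025; Bangachev et al., 2026). Entrywise low-rank approximation has been studied for smooth similarity functions (Udell & Townsend, 2019; Budzinskiy, 2024). These results are not expressed in terms of a ReLU network's norm.

A qualitative gap between one and two hidden layers is known from threshold circuits (Hajnal et al., 1993), and sign-rank arguments have been carried over to ReLU networks (Mukherjee & Basu, 2017; Malach & Shalev-Shwartz, 2019). We know of no work that determines the size of the gap under a norm budget. The closest results give the following bounds.

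- Polynomial approximation of the activation (Zhang et al., 2016; Goel et al., 2017), together with Theorem 1, gives $\exp(O(R))$ for two hidden layers. The degrees multiply under further composition. A plain covering argument gives $\exp(O(R^2))$ at any depth.
- For labels, Forster's (2002) bound for the Hadamard matrix, combined with the parity network of Ardeshir et al. (2023), gives $\exp(\Omega(R^{1/2}))$.

We move both sides to the exponent $2/3$.

Several of our tools are borrowed. Theorem 3 is a variant of Razborov's (2003) bound for symmetric predicates, with the network's budget counted. Theorem 4 uses the smooth-witness method of Razborov & Sherstov (2010) and the gapped-majority amplification of Bouland et al. (2017). Fourier analysis of random linear forms appears in a related role in Sherstov (2013). Our auxiliary approximation step combines multilevel Monte Carlo (Giles, 2008) with the Fourier identity behind quantum gradient estimation (Jordan, 2005; Huggins et al., 2022). Related combinations appear in Blanchet et al. (2025) and Sun et al. (2026), and we claim no novelty for that step. The new ingredients are the localization of the first layer and a witness for many counters that share the same few embedding coordinates.

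## 3. Notations and Background

The finite sets of users and items are $\mathcal U$ and $\mathcal I$. The Euclidean, Frobenius, nuclear and spectral norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{sp}$. We write $\sigma(t)=\max(t,0)$ and $\iota=\sqrt{-1}$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

### 3.1 The two predictors and their norms

An NCF with $q-1\ge1$ hidden layers is
$$f(u,i)=W_q\,\sigma\big(W_{q-1}\cdots\sigma(W_1(z_u+z_i))\big).$$
The embedding dimension and the widths are arbitrary. Its **budget** is
$$B\prod_{j=1}^q\|W_j\|_F,\qquad B=\max_u\|z_u\|_2+\max_i\|z_i\|_2 .$$
This is the norm product in Theorems 3 and 4 of Xu et al. (2021), with the embedding radius taken over all users and items. We use their setting but none of their theorems.

Our results also hold when the embeddings are concatenated. Concatenation is addition of zero-padded embeddings, with the same budget. Conversely, replacing $W_1$ by $[W_1,W_1]$ turns addition into concatenation at the cost of a factor $\sqrt2$.

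An MCF is a matrix $X_{ui}=\langle a_u,b_i\rangle$. Its least embedding dimension is $\operatorname{rank}X$. Its max norm is
$$\|X\|_{\max}=\min\ \max_u\|a_u\|_2\,\max_i\|b_i\|_2,$$
where the minimum is over factorizations in any Hilbert space. This is a norm, and it is unchanged by adding zero rows and columns. It satisfies
$$\|X\|_*\le\sqrt{|\mathcal U||\mathcal I|}\;\|X\|_{\max}.\tag{1}$$

### 3.2 Matching scores and matching labels

An NCF separates the pairs $\mathcal D_f=\{(u,i):|f(u,i)|\ge1\}$ with unit margin and labels $y_{ui}=\operatorname{sign}f(u,i)$. We say that:

- $X$ **matches the scores** of $f$ if $|X_{ui}-f(u,i)|\le\frac12$ for all pairs;
- $X$ **matches the labels** of $f$ if $y_{ui}X_{ui}\ge1$ on $\mathcal D_f$.

The second condition is the constraint of the max-margin MCF problem on $\mathcal D_f$. If $X$ matches the scores, then $2X$ matches the labels. For lower bounds on rank the margin is irrelevant, because any matrix with the correct strict signs can be rescaled.

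## 4. The Exact Factorization of NCF with One Hidden Layer

The number $\sigma(a+b)$ is the length of the intersection of $(-\infty,a]$ and $[-b,\infty)$. For a hidden unit, the first interval depends only on the user and the second only on the item. Each unit is therefore a dot product of two indicator functions.

**Theorem 1.**

(a) If $f$ has one hidden layer and budget at most $R$, where $R\ge2$, then $\|f\|_{\max}\le R$. Some matrix of rank $O(R^4)$ matches its scores.

(b) For every sufficiently large $R$, there is such an $f$ for which every $X$ matching its labels has $\|X\|_{\max}\ge cR$.

The proofs of all theorems are in the appendix. One hidden layer is the basic architecture of Xu et al. (2021). By (1), whenever it separates a data set with budget $R$, their nuclear-norm max-margin problem has value at most $R\sqrt{|\mathcal U||\mathcal I|}$. In this normalization, the learnt similarity has no margin advantage.

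## 5. Factorizing NCF of Arbitrary Depth

We first explain the exponent informally. Normalize the embeddings and layers to unit norm, so that the required accuracy is about $1/R$. Since $\|W_1\|_F\le1$, the users fall into $\exp(O(\rho^{-2}))$ cells of radius $\rho$ as seen by the first layer. The same holds for the items.

On one pair of cells, the first hidden layer differs from a constant by a dot product of norm $O(\rho)$. The remaining layers then need only relative accuracy $1/(\rho R)$, which costs a factor of about $\exp(\rho R)$. The total exponent $\rho^{-2}+\rho R$ is smallest when $\rho\approx R^{-1/3}$.

**Theorem 2.** Let $f$ be an NCF of any depth and budget at most $R$, where $R\ge2$. Some $X$ matches its scores and satisfies
$$\max\{\operatorname{rank}X,\ \|X\|_{\max}\}\le\exp\big(CR^{2/3}\log R\big).$$
If $f$ has two hidden layers, the bound improves to $\exp(CR^{2/3})$.

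The constant $C$ does not depend on the depth, widths, embedding dimension, $|\mathcal U|$ or $|\mathcal I|$.

**Remark 1.** After $W_3$, the proof uses only the Lipschitz constant of the network. The Frobenius norms of $W_4,\dots,W_q$ in the budget may therefore be replaced by spectral norms.

## 6. Lower Bounds for Scores and Labels

In both constructions, users and items are the $N=2^n$ binary vectors of length $n$. The first hidden layer records which attributes the user and item share, at a cost of $O(n)$ in budget. The second can test whether a signed count of shared attributes is zero, at a further factor of $O(\sqrt n)$. A dot product needs size $e^{\Omega(n)}$ to approximate this test.

**Theorem 3 (Scores).** For every sufficiently large $R$, there is an NCF with two hidden layers, budget at most $R$ and $|\mathcal U|=|\mathcal I|=N$ such that every $X$ matching its scores satisfies
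$$\min\{\operatorname{rank}X,\ \|X\|_*/N\}\ge\exp(cR^{2/3}).$$

This example is easy for classification, since a quadratic in the count detects whether it is zero. To make the labels hard, we take a vote among $M$ counters. The usual construction gives each counter its own attributes, which would exceed the budget. We instead let $M=n/\mathrm{polylog}(n)$ random counters share the same $n$ attributes. A pair is positive when most counters are small and even.

**Theorem 4 (Labels).** For every sufficiently large $R$, there is an NCF with two hidden layers, budget at most $R$ and $|\mathcal U|=|\mathcal I|=N$ such that every $X$ matching its labels satisfies
$$\min\{\operatorname{rank}X,\ \|X\|_*/N\}\ge\exp\Big(\frac{cR^{2/3}}{\log^5R}\Big).$$
Moreover, $\mathcal D_f$ omits at most a fraction $\exp(-cR^{2/3}/\log^5R)$ of all pairs.

By (1), both lower bounds also apply to the max norm.

**Remark 2.** The rank bound applies to ranking as well. Suppose that $X$ places every user's positive items strictly above that user's negative items. Subtracting a threshold from each row then gives the correct signs and increases the rank by at most one.

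In terms of the catalogue size, the critical budget is $(\log N)^{3/2}$. For fixed $\varepsilon>0$, every NCF of budget $(\log N)^{3/2-\varepsilon}$ has its scores matched in dimension $N^{o(1)}$. The NCF in Theorem 3 has budget $O((\log N)^{3/2})$ and requires dimension $N^{\Omega(1)}$.

## 7. Summary, Scope and Limitation

Under a norm budget, the worst-case advantage of a learnt similarity appears at the second hidden layer. One hidden layer converts to a dot product at linear cost. Two can require $\exp(\tilde\Theta(R^{2/3}))$, and no greater depth raises the exponent $2/3$.

These results concern representation. They do not show that gradient descent finds the hard networks or that real data resemble them, and the constants in Theorem 4 are large. Logarithmic gaps remain in the exponent for labels and for more than two hidden layers. Theorem 4 also leaves a small fraction of pairs unlabelled, and we do not determine the label exponent when every pair must have unit margin.

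## References

Ardeshir, N., Hsu, D., and Sanford, C. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Blanchet, J., Hamoudi, Y., Szegedy, M., and Wang, G. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094, 2025.

Bouland, A., Chen, L., Holden, D., Thaler, J., and Vasudevan, P. N. On the power of statistical zero knowledge. *FOCS*, 2017.

Budzinskiy, S. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250, 2024.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Goel, S., Kanade, V., Klivans, A., and Thaler, J. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

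Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., and Turán, G. Threshold circuits of bounded depth. *J. Comput. Syst. Sci.*, 1993.

Hatami, H., Hosseini, K., and Lovett, S. Sign rank vs discrepancy. *CCC*, 2020.

He, X., Liao, L., Zhang, H., Nie, L., Hu, X., and Chua, T.-S. Neural collaborative filtering. *WWW*, 2017.

Huggins, W. J., et al. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.*, 2022.

Jordan, S. P. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

Malach, E. and Shalev-Shwartz, S. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.

Mukherjee, A. and Basu, A. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

Razborov, A. A. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

Razborov, A. A. and Sherstov, A. A. The sign-rank of AC⁰. *SIAM J. Comput.*, 2010.

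Rendle, S., Krichene, W., Zhang, L., and Anderson, J. Neural collaborative filtering vs. matrix factorization revisited. *RecSys*, 2020.

Sherstov, A. A. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.

Sun, Y., Wang, G., and Blanchet, J. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

Udell, M. and Townsend, A. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 2019.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Weller, O., Boratko, M., Naim, I., and Lee, J. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

Xu, D., Ruan, C., Korpeoglu, E., Kumar, S., and Achan, K. Rethinking neural vs. matrix-factorization collaborative filtering: the theoretical perspectives. *ICML*, 2021.

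Zhang, Y., Lee, J. D., and Jordan, M. I. ℓ1-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

---

# Appendix

Sections A.1–A.3 contain the proofs for Sections 4–6. The classical results we use are stated as (F1)–(F6) in Section A.4.

## A.1 Material for Section 4

By homogeneity, an NCF of budget at most $R$ can be written as $f=Rf_0$, where $f_0$ has $B\le1$ and $\|W_j\|_F\le1$ for all $j$. We use this normalization in all upper bounds. In particular, $|f_0|\le1$, and $f_0$ is a 1-Lipschitz function of $W_1(z_u+z_i)$.

**Lemma A.1.** For $\rho>0$, the users can be partitioned into at most $\exp(C/\rho^2)$ cells, each with a representative $\bar u$ such that $\|W_1(z_u-z_{\bar u})\|_2\le\rho$ throughout the cell. The same holds for items.

*Proof.* Take a maximal $\rho$-separated subset of $\{W_1z_u\}$. For a standard Gaussian vector $\xi$,
$$\mathbb E\max_u\langle\xi,W_1z_u\rangle\le\mathbb E\|W_1^\top\xi\|_2\le1.$$
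The bound follows from (F1). ∎

**Lemma A.2.** Suppose that $R\ge2$, $\Lambda\ge1$, $\|X^0\|_{\max}\le\Lambda$ and $|X^0-f|\le\frac14$ entrywise. Then some $X$ with rank $O(\Lambda^2R^2)$ and $\|X\|_{\max}\le2\Lambda$ matches the scores of $f$.

*Proof.* Apply Lemma A.1 with $\rho=1/(16R)$. Replacing a user and an item by their representatives changes $f$ by at most $\frac18$.

Factor $X^0$ with vectors of norm at most $\sqrt\Lambda$. There are $\exp(O(R^2))$ representatives. By (F3), their vectors can be mapped to dimension $O(\Lambda^2R^2)$ while changing all inner products and squared norms by at most $\frac18$. Give each user and item the image vector of its representative. The total error is at most $\frac14+\frac18+\frac18$. ∎

**Proof for Theorem 1.**

(a) Let $r_l$ be the rows of $W_1$ and $v_l$ the entries of $W_2$. Put $\alpha_l=\|r_l\|_2\max_u\|z_u\|_2$ and $\beta_l=\|r_l\|_2\max_i\|z_i\|_2$. Define
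$$I_{ul}=[-\beta_l,\langle r_l,z_u\rangle],\qquad J_{il}=[-\langle r_l,z_i\rangle,\alpha_l],$$
where an interval with reversed endpoints is empty. Both intervals have length at most $\alpha_l+\beta_l\le\|r_l\|_2$. Their intersection has length $\sigma(\langle r_l,z_u+z_i\rangle)$.

Thus $f_0(u,i)$ is the inner product of
$$\bigoplus_l|v_l|^{1/2}\mathbf 1_{I_{ul}}\quad\text{and}\quad\bigoplus_l\operatorname{sign}(v_l)|v_l|^{1/2}\mathbf 1_{J_{il}}.$$
Each has squared norm at most $\sum_l|v_l|\|r_l\|_2\le1$. Hence $\|f\|_{\max}\le R$, and Lemma A.2 gives the rank bound.

(b) We use low-dimensional halfspaces, which are known to require large max norm (Hatami et al., 2020). Fix $0<\varepsilon\le\frac14$. Let users and items both range over a finite $(\varepsilon/2)$-net of the sphere $S^3\subset\mathbb R^4$, with $z_u=(u,1)$ and $z_i=(i,0)$. Then
$$\langle u,i\rangle=-1+\sum_{l=1}^4\int_0^2\big[\sigma(u_l+i_l-b)+\sigma(-u_l-i_l-b)\big]\,db .$$
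Replace each integral by a Riemann sum with $k$ equal steps, and spread the constant over $k$ units. The resulting network has $9k$ units, row norms $O(1)$ and output weights $O(1/k)$. Its budget is $O(1)$ and its error is $O(1/k)$. Taking $k$ large and rescaling gives an $f$ of budget $O(1/\varepsilon)$ with $|f(u,i)-2\langle u,i\rangle/\varepsilon|\le1$.

Suppose that $X$ matches its labels. Extend an optimal factorization of $X$ to the whole sphere by rounding to the net. Rounding changes inner products by at most $\varepsilon$, so $\langle u,i\rangle=\pm2\varepsilon$ implies $\pm\langle a_u,b_i\rangle\ge1$. With the averaging operators $S_t$ of (F5),
$$2\le\langle a,(S_{2\varepsilon}-S_{-2\varepsilon})b\rangle_{L^2}\le\|S_{2\varepsilon}-S_{-2\varepsilon}\|\,\|X\|_{\max}.$$
Put $\beta=\arcsin(2\varepsilon)\le\pi/6$. The eigenvalues of this difference have absolute value
$$\frac{|\sin j(\pi/2-\beta)-\sin j(\pi/2+\beta)|}{j\cos\beta}\le\frac{2\beta}{\cos\beta}\le5\varepsilon .$$
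Hence $\|X\|_{\max}\ge2/(5\varepsilon)$. Take $\varepsilon=C/R$. ∎

## A.2 Material for Section 5

For a power series $P(x)=\sum_{j\ge0}\langle\tau_j,x^{\otimes j}\rangle$ with real coefficient tensors, define its **weight** by $\operatorname{wt}(P)=\sum_j\|\tau_j\|_2$.

A **block** is the product of a user cell and an item cell from Lemma A.1. On a block, put
$$h=W_1(z_{\bar u}+z_{\bar i}),\qquad x_{ui}=\frac{\sigma(W_1(z_u+z_i))-\sigma(h)}{3\rho}.$$
Then $\|x_{ui}\|_2\le1$.

**Lemma A.3.** On each block, the matrix $[P(x_{ui})]$ has max norm at most $\operatorname{wt}(P)$.

*Proof.* Call a family of vectors $\Theta_{ui}$ *elementary* if its coordinates can be indexed by triples so that
$$\Theta_{ui}(a,b,l)=p_u(a)\,p'_i(b)\,\langle\xi_{ul},\zeta_{il}\rangle,$$
where $\|p_u\|_2$, $\|p'_i\|_2$, $\sum_l\|\xi_{ul}\|^4$ and $\sum_l\|\zeta_{il}\|^4$ are all at most one. Tensor products of elementary families are elementary.

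For a tensor $\tau$, let $\tau_l$ denote its nonzero matrix slices. Then $\langle\tau,\Theta_{ui}\rangle$ is the inner product of
$$\bigoplus_l\|\tau_l\|_F^{-1/2}(\tau_l^\top p_u)\otimes\xi_{ul}\quad\text{and}\quad\bigoplus_l\|\tau_l\|_F^{1/2}\,p'_i\otimes\zeta_{il}.$$
By Cauchy–Schwarz, the first has squared norm at most $\sum_l\|\tau_l\|_F\|\xi_{ul}\|^2\le\|\tau\|_2$. The same bound holds for the second. Hence $\|[\langle\tau,\Theta_{ui}\rangle]\|_{\max}\le\|\tau\|_2$.

Now let $\alpha_u=W_1(z_u-z_{\bar u})$ and $\beta_i=W_1(z_i-z_{\bar i})$. Write
$$3\rho\,x_{ui}=[\sigma(h+\alpha_u)-\sigma(h)]+[\sigma(h+\beta_i)-\sigma(h)]+\Delta_{ui}.$$
Each bracket depends on only one index and has norm at most $\rho$. Since $\sigma(a+b)=\int\mathbf 1[t\le a]\,\mathbf 1[t\ge-b]\,dt$, the $l$-th coordinate of $\Delta_{ui}$ equals
$$\int\big(\mathbf 1[t\le h_l+\alpha_{ul}]-\mathbf 1[t\le h_l]\big)\big(\mathbf 1[t\ge-\beta_{il}]-\mathbf 1[t\ge0]\big)\,dt .$$
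The two factors have squared $L^2$ norms $|\alpha_{ul}|$ and $|\beta_{il}|$. Dividing each by $\sqrt\rho$ shows that $\Delta_{ui}/\rho$ is elementary.

Thus $x_{ui}$ is an average of three elementary families, and $x_{ui}^{\otimes j}$ is an average of $3^j$ of them. The triangle inequality completes the proof. ∎

**Lemma A.4.** Let $H:\mathbb R^m\to[-1,1]$ be measurable, let $U$ be a matrix with $m$ rows, and let $Z\sim N(0,I_m)$. For $0<\delta<1$, there is a power series $P$ with $|P(x)-\mathbb EH(Ux+Z)|\le\delta$ for all $x$ and
$$\log\operatorname{wt}(P)\le\Lambda:=\|U\|_F\big(1+2\sqrt{\log(2/\delta)}\big).$$

*Proof.* Let $\gamma$ be the density of $Z$, and define the unit vector $e_x(\xi)=\sqrt{\gamma(\xi)}\,e^{\iota\langle\xi,Ux\rangle/2}$ in $L^2(\mathbb R^m)$. The unitary Fourier transform with kernel $(4\pi)^{-m/2}e^{-\iota\langle\xi,z\rangle/2}$ maps $e_x$ to $\sqrt{\gamma(z-Ux)}$. Therefore
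$$\mathbb EH(Ux+Z)=\langle e_x,Ke_x\rangle$$
for a self-adjoint operator $K$ of norm at most one that does not depend on $x$.

Let $E=\{\xi:\|U^\top\xi\|_2\le\Lambda\}$. By (F2), its complement has Gaussian measure at most $\delta^2/4$. Thus $\|e_x-\mathbf 1_Ee_x\|\le\delta/2$, and the real function
$$P(x)=\langle\mathbf 1_Ee_x,K\mathbf 1_Ee_x\rangle$$
has error at most $\delta$.

Expanding the exponential gives
$$\mathbf 1_Ee_x=\sum_{j\ge0}\frac{(\iota/2)^j}{j!}\,\Gamma_jx^{\otimes j},\qquad(\Gamma_j\tau)(\xi)=\mathbf 1_E(\xi)\sqrt{\gamma(\xi)}\,\langle(U^\top\xi)^{\otimes j},\tau\rangle .$$
The Hilbert–Schmidt norm of $\Gamma_j$ is at most $\Lambda^j$. Hence $\Gamma_k^*K\Gamma_j$, viewed as a tensor of order $j+k$, has Euclidean norm at most $\Lambda^{j+k}$. Taking real parts of the coefficients yields
$$\operatorname{wt}(P)\le\sum_{j,k}\frac{(\Lambda/2)^{j+k}}{j!\,k!}=e^\Lambda.\qquad∎$$

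**Lemma A.5.** Let
$$\varphi(x)=\Phi\Big(\sum_l\pi_l\,\phi_l(\langle w_l,x\rangle)\Big),$$
where $\pi$ is a finite probability vector and the $w_l$ are unit vectors. Suppose that $\phi_l:\mathbb R\to\mathbb R^k$ and $\Phi:\mathbb R^k\to\mathbb R$ are 1-Lipschitz and vanish at zero. For $0<\varepsilon\le\frac12$, there is a $P$ with $|P-\varphi|\le5\varepsilon$ on the unit ball and
$$\log\operatorname{wt}(P)\le C\varepsilon^{-1}\log^{3/2}(1/\varepsilon).$$
If $k=1$ and $\Phi$ is the identity, the bound improves to $C/\varepsilon$.

*Proof.* In the special case, apply (F4) to each $\phi_l$ and average. This suffices because $\langle w_l,x\rangle^j$ has weight one.

In general, set $J=\lceil\log_2(1/\varepsilon)\rceil$. Draw $l\sim\pi$ and independent standard normals $Z,Z'$. With $t=\langle w_l,x\rangle$, define
$$Y_0=\phi_l(t+Z),\qquad Y_j=\phi_l(t+2^{-j}Z)-\phi_l(t+2^{1-j}Z')\quad(1\le j\le J).$$
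For $\|x\|_2\le1$, we have $\mathbb E\|Y_j\|_2^2\le5\cdot4^{-j}$. The sum $\sum_j\mathbb EY_j$ telescopes and lies within $2^{-J}\le\varepsilon$ of the argument of $\Phi$.

Average $m_j=(J+1)4^{J-j}$ independent copies of $Y_j$, and let $\hat Y$ be the sum of these averages over all levels, sampled independently. Its total variance is at most $5\cdot4^{-J}\le5\varepsilon^2$. Therefore
$$\mathbb E|\Phi(\hat Y)-\varphi(x)|\le(1+\sqrt5)\varepsilon\le4\varepsilon.$$
Since $|\varphi(x)|\le1$, this remains true after clipping $\Phi(\hat Y)$ to $[-1,1]$.

Condition on all sampled indices. The clipped estimate is then a fixed function of $Ux$ plus a standard Gaussian vector. Each level-$j$ sample contributes the row $2^jw_l$ to $U$, and also the row $2^{j-1}w_l$ if $j\ge1$. Hence
$$\|U\|_F^2\le\sum_j2m_j4^j=2(J+1)^24^J.$$
Apply Lemma A.4 with $\delta=\varepsilon$, and average the resulting series over the sampled indices. ∎

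**Proof for Theorem 2.**

By Theorem 1 and Lemma A.2, we may assume $q\ge3$. Fix a block. Let $r_l$ be the rows of $W_2$, let $v_l$ be the columns of $W_3$, and put $b=W_2\sigma(h)$.

Discard the units with $\|r_l\|_2\|v_l\|_2=0$, which contribute nothing. If none remain, then $f=0$. Otherwise let $S=\sum_l\|r_l\|_2\|v_l\|_2\le1$ and set
$$\pi_l=\frac{\|r_l\|_2\|v_l\|_2}{S},\qquad w_l=\frac{r_l}{\|r_l\|_2},\qquad\phi_l(t)=\frac{\sigma(b_l+3\rho\|r_l\|_2t)-\sigma(b_l)}{3\rho\,\pi_l}\,v_l .$$
Each $\phi_l$ is $S$-Lipschitz. The output of $W_3$ at $(u,i)$ equals
$$W_3\sigma(b)+3\rho\sum_l\pi_l\phi_l(\langle w_l,x_{ui}\rangle).$$
The remaining layers form a 1-Lipschitz map. Thus, on the block,
$$f(u,i)=f(\bar u,\bar i)+3\rho R\,\varphi(x_{ui})$$
with $\varphi$ as in Lemma A.5. When $q=3$, the outer function $\Phi$ is the identity.

Take $\varepsilon=1/(60\rho R)$ and replace $\varphi$ by the series $P$ from that lemma. The error is at most $\frac14$. By Lemma A.3, the resulting block has max norm at most $R+3\rho R\operatorname{wt}(P)$. Summing over the $\exp(O(\rho^{-2}))$ blocks gives a matrix $X^0$ with
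$$\log\|X^0\|_{\max}\le C\big(\rho^{-2}+\rho R\log^{3/2}R+\log R\big).$$
Choose $\rho=R^{-1/3}(\log R)^{-1/2}$. When $q=3$, the factor $\log^{3/2}R$ is absent, and we choose $\rho=R^{-1/3}$. Both choices give $\varepsilon\le\frac12$. Lemma A.2 finishes the proof. ∎

## A.3 Material for Section 6

Let $\mathcal U=\mathcal I=\{0,1\}^n$, $N=2^n$, $z_u=(u,1)$ and $z_i=(i,0)$. The first hidden layer has the $n$ units $\sigma(u_l+i_l-1)=u_li_l$ and one unit equal to $1$. Thus $B\|W_1\|_F=O(n)$.

For $\theta\in\mathbb R^n$, we have
$$\frac1N\Big\|\big[e^{\iota\sum_l\theta_lu_li_l}\big]_{u,i}\Big\|_{sp}\le\prod_{l=1}^n\Big(1-\frac{1-\cos\theta_l}{16}\Big).\tag{A.1}$$
Indeed, the normalized matrix is the tensor product of the matrices $\frac12\begin{pmatrix}1&1\\1&e^{\iota\theta_l}\end{pmatrix}$. Each has norm
$$\sqrt{\frac{1+|\cos(\theta_l/2)|}{2}}\le1-\frac18\sin^2(\theta_l/2).$$

We write $\operatorname{sinc}t=(\sin t)/t$ and $\operatorname{hat}(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$. On integers, $\operatorname{hat}(t)=\mathbf 1[t=0]$.

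**Proof for Theorem 3.**

For even $n$, put
$$s(u,i)=\sum_{l\le n/2}u_li_l-\sum_{l>n/2}u_li_l,\qquad f=3\operatorname{hat}(s).$$
This NCF has two hidden layers and budget $O(n^{3/2})$.

Let $\psi(t)=(-1)^t\operatorname{sinc}^2(\pi t/4)$ for $t\in\mathbb Z$. This is the characteristic function of the symmetric triangular density on $[\pi/2,3\pi/2]$. By (A.1), the matrix $\Psi=[\psi(s(u,i))]$ has $\|\Psi\|_{sp}\le N(15/16)^n$. Fourier inversion at the peak of the density gives $\sum_t|\psi(t)|=4$.

For a uniformly random pair, $s$ is the difference of two independent, identically distributed variables. By Cauchy–Schwarz, zero is its most likely value, so $p_0:=\Pr(s=0)\ge1/(n+1)$. If $X$ matches the scores, then
$$\frac{\langle\Psi,X\rangle}{N^2}\ge\frac52p_0-\frac12p_0\sum_{t\ne0}|\psi(t)|=p_0.$$
Duality of the spectral and nuclear norms gives $\|X\|_*/N\ge(16/15)^n/(n+1)$. Also,
$$\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F\le\tfrac72N\sqrt{\operatorname{rank}X}.$$
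Take $n$ of order $R^{2/3}$. ∎

**The network for Theorem 4.** Throughout, $n$ is sufficiently large. Set
$$M=\lfloor n/\log^3n\rfloor,\qquad L=\lceil4n/M\rceil,\qquad T=12L,\qquad D=\lceil2M\log n\rceil .$$
Then $T=\Theta(\log^3n)$ and $D\log n=o(n)$.

For a matrix $A\in\{-1,0,1\}^{M\times n}$ with columns $A_l$, define
$$s(u,i)=\sum_lu_li_lA_l\in\mathbb Z^M,\qquad F(s)=-2+\frac4M\sum_{j=1}^M\ \sum_{\substack{m\text{ even}\\|m|\le T}}\operatorname{hat}(s_j-m).$$
Our NCF is $f(u,i)=F(s(u,i))$. Thus $F\ge1$ when at least $3M/4$ counters are even and lie in $[-T,T]$, and $F\le-1$ when at most $M/4$ counters have that property.

The second hidden layer has $O(MT)$ units, including $M$ constant units that carry the term $-2$. Their row norms are $O(\sqrt n)$ and their output weights are $O(1/M)$. The budget is therefore
$$O\big(n\cdot\sqrt{MTn}\cdot\sqrt{T/M}\big)=O(n^{3/2}\log^3n).\tag{A.2}$$

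Define the set of typical counter vectors by
$$\mathcal B=\big\{s\in\mathbb Z^M:\ \|s\|_2^2\le4nM,\ \ \#\{j:|s_j|\le T\}\le M/4\big\}.$$
On $\mathcal B$ we have $F\le-1$ and $|s_j|\le n$. In particular, $|\mathcal B|\le(2n+1)^M=e^{o(n)}$.

For a summable $\psi:\mathbb Z^M\to\mathbb R$, let $\hat\psi(\omega)=\sum_s\psi(s)e^{\iota\langle\omega,s\rangle}$. Define the norm
$$\|\psi\|_\star=\sup_{\omega\in[-\pi,\pi]^M}|\hat\psi(\omega)|\exp\Big(-\frac n{80}\min\{\|\omega\|_2^2,1\}\Big).$$
Note that $\|\psi\|_\star\le\|\psi\|_1$.

**Lemma A.6.** Let the entries of $A$ be independent, taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

(a) For every summable $\psi$, the matrix $\Psi=[\psi(s(u,i))]$ satisfies $\mathbb E\|\Psi\|_{sp}/N\le\|\psi\|_\star$.

(b) For a uniform pair $(u,i)$ independent of $A$, we have $\Pr(s(u,i)\notin\mathcal B)\le3e^{-M}$.

*Proof.* (a) Fourier inversion and (A.1) give
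$$\frac{\|\Psi\|_{sp}}N\le\frac1{(2\pi)^M}\int_{[-\pi,\pi]^M}|\hat\psi(\omega)|\prod_l\Big(1-\frac{1-\cos\langle\omega,A_l\rangle}{16}\Big)\,d\omega .$$
The columns are independent, and
$$\mathbb E\cos\langle\omega,A_l\rangle=\prod_j\cos^2(\omega_j/2)\le e^{-\|\omega\|_2^2/4}\le1-\tfrac15\min\{\|\omega\|_2^2,1\}.$$
Taking expectations proves the claim.

(b) Condition on $(u,i)$, and let $w=\sum_lu_li_l$. The counters are independent copies of $\mathrm{Bin}(2w,\frac12)-w$, so $\mathbb Ee^{\lambda s_j}\le e^{n\lambda^2/4}$. Averaging over $\lambda\sim N(0,1/n)$ gives $\mathbb Ee^{s_j^2/(2n)}\le\sqrt2$. Hence
$$\Pr(\|s\|_2^2>4nM)\le(\sqrt2\,e^{-2})^M\le e^{-M}.$$

By Hoeffding's inequality, $\Pr(w<n/8)\le e^{-n/32}\le e^{-M}$. When $w\ge n/8$, each counter lies in $[-T,T]$ with probability at most $p=(2T+1)\sqrt{8/n}=o(1)$. More than $M/4$ counters do so with probability at most $2^Mp^{M/4}\le e^{-M}$. ∎

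The next lemma constructs the witness.

**Lemma A.7.** There is a summable $\psi:\mathbb Z^M\to\mathbb R$ such that:

1. $F\ge1$ wherever $\psi>0$, and $F\le-1$ wherever $\psi<0$;
2. $\psi\le-1$ on $\mathcal B$;
3. $\|\psi\|_\star\le2e^{-M}$.

*Proof.* We proceed in four steps.

**S1. A positive, concentrated, band-limited weight.** Let $g_0(t)=\operatorname{sinc}^{2L}(t/(2L))$ on $\mathbb Z$. This is the characteristic function of a continuous density supported in $[-1,1]$. Therefore $\hat g_0(\omega)=0$ for $1\le|\omega|\le\pi$. Moreover,
$$\sum_{|t|>6L}g_0(t)\le2\int_{6L}^\infty(2L/t)^{2L}\,dt\le12\cdot9^{-L},\qquad\|g_0\|_1\le15L.$$

Let $g$ be the convolution of $g_0$ with $t\mapsto e^{-|t|}$ on $\mathbb Z$. Then $\hat g$ also vanishes for $1\le|\omega|\le\pi$, and
$$g(t)\ge e^{-|t|},\qquad\|g\|_1\le45L\le n,\qquad\sum_{|t|>T}g(t)\le36\cdot9^{-L}+30Le^{-6L}\le e^{-L}.\tag{A.3}$$

**S2. A witness with the correct signs.** Call a vector even, or odd, if all its coordinates are. Put
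$$\psi_0(s)=\big(\mathbf 1[s\text{ even}]-\mathbf 1[s\text{ odd}]\big)\prod_jg(s_j).$$
Its Fourier transform is
$$\hat\psi_0(\omega)=\prod_j\frac{\hat g(\omega_j)+\hat g(\omega_j+\pi)}2-\prod_j\frac{\hat g(\omega_j)-\hat g(\omega_j+\pi)}2 .$$
If $\|\omega\|_2\le1$, every $\hat g(\omega_j+\pi)$ is zero, so the two products cancel. Hence $\|\psi_0\|_\star\le n^Me^{-n/80}$.

Obtain $\psi_1$ from $\psi_0$ by zeroing it at the even vectors with more than $M/4$ coordinates outside $[-T,T]$. By (A.3), the removed mass is at most $2^Mn^Me^{-LM/4}\le(2n)^Me^{-n}$. Thus
$$\|\psi_1\|_\star\le e^{-n/80+o(n)}.\tag{A.4}$$
The remaining even vectors have $F\ge1$, and odd vectors have $F=-2$. So $\psi_1$ satisfies property 1.

**S3. Moving typical vectors near the origin.** Let $\mathcal K$ be the set of even vectors of $\ell_1$ norm at most $2D$. For $s\in\mathcal B$, define $\kappa_s$ by the truncated Newton series
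$$\hat\kappa_s(\omega)=\sum_{\alpha\in\mathbb Z_{\ge0}^M,\ |\alpha|\le D}\ \prod_j\binom{s_j/2}{\alpha_j}\zeta_j^{\alpha_j},\qquad\zeta_j=e^{2\iota\omega_j}-1 .$$
Then $\kappa_s$ is real and supported on $\mathcal K$. There are at most $(M+1)^D$ multi-indices, and $|\binom{s_j/2}{\alpha_j}|\le n^{\alpha_j}$. Therefore
$$\|\kappa_s\|_1\le\big(2n(M+1)\big)^D=e^{o(n)}.\tag{A.5}$$

We compare $\kappa_s$ with the unit mass $\delta_s$. Suppose first that $\|\omega\|_2\le\frac18$, so that $|\zeta_j|\le2|\omega_j|\le\frac14$. With the principal logarithm, the function
$$G(t)=\exp\Big(\sum_j\frac{s_j}2\log(1+t\zeta_j)\Big)$$
is holomorphic for $|t|<4$. We have $G(1)=\hat\delta_s(\omega)$, while the degree-$D$ Taylor polynomial of $G$ at zero takes the value $\hat\kappa_s(\omega)$ at $t=1$.

On $|t|=2$, we have $|\log(1+t\zeta_j)|\le8|\omega_j|$. Thus $|G(t)|\le\exp(8\sqrt{nM}\,\|\omega\|_2)$. Cauchy's estimate and the AM–GM inequality give
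$$|\hat\kappa_s(\omega)-\hat\delta_s(\omega)|\le2^{-D}e^{8\sqrt{nM}\|\omega\|_2}\le2^{-D}e^{1280M}e^{n\|\omega\|_2^2/80}.$$

If instead $\|\omega\|_2>\frac18$, the exponential factor in $\|\cdot\|_\star$ is at most $e^{-n/5120}$, and we use (A.5). Consequently, $\psi_2=\sum_{s\in\mathcal B}(\kappa_s-\delta_s)$ satisfies
$$\|\psi_2\|_\star\le(2n+1)^M\big(2^{-D}e^{1280M}+e^{-n/5120+o(n)}\big)\le e^{-M}.\tag{A.6}$$
The last step uses $2^{-D}\le n^{-4M/3}$ and $M\log n=o(n)$.

**S4. Combining the two parts.** Set $\psi=e^{n/160}\psi_1+\psi_2$. Property 3 follows from (A.4) and (A.6).

A vector in $\mathcal K$ has at most $2D/T\le M/4$ coordinates outside $[-T,T]$. On $\mathcal K$ we therefore have $F\ge1$ and, by (A.3), $\psi_1\ge e^{-2D}=e^{-o(n)}$. Since $|\psi_2|\le e^{o(n)}$, it follows that $\psi>0$ there.

Outside $\mathcal K$, we have $\psi=e^{n/160}\psi_1-\mathbf 1_{\mathcal B}$. The set $\mathcal B$ is disjoint from $\mathcal K$, and on it $F\le-1$ and $\psi_1\le0$. Properties 1 and 2 follow. ∎

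**Proof for Theorem 4.**

Take $\psi$ from Lemma A.7, which does not depend on $A$. Let $\Psi=[\psi(s(u,i))]$ and $\nu=\|\Psi\|_{sp}/N$. Let $\mu$ be the fraction of pairs with $s(u,i)\notin\mathcal B$. By Lemma A.6, we can fix an $A$ for which
$$\nu+\mu\le5e^{-M}.$$
In particular, $\mathcal D_f$ omits at most a fraction $5e^{-M}$ of the pairs.

Suppose that $X$ matches the labels. Every term $\Psi_{ui}X_{ui}$ is nonnegative, and it is at least one when $s(u,i)\in\mathcal B$. Thus
$$(1-\mu)N^2\le\langle\Psi,X\rangle\le\nu N\|X\|_*,$$
which gives $\|X\|_*/N\ge e^M/6$.

For the rank, we follow Razborov & Sherstov (2010). Factor $X$ in dimension $r=\operatorname{rank}X$. A small perturbation preserves the signs on $\mathcal D_f$, makes every $r$ user vectors independent, and makes the item vectors nonzero. Apply the map $Q$ of (F6) to the user vectors and $Q^{-\top}$ to the item vectors. Then normalize all vectors to unit length.

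The resulting matrix $\tilde X$ has the same signs on $\mathcal D_f$ and satisfies
$$|\tilde X_{ui}|\le1,\qquad\|\tilde X\|_*\le N,\qquad\|\tilde X\|_F^2=N^2/r .$$
Therefore
$$\nu N^2\ge\langle\Psi,\tilde X\rangle\ge\sum_{s(u,i)\in\mathcal B}|\tilde X_{ui}|\ge\sum_{s(u,i)\in\mathcal B}\tilde X_{ui}^2\ge N^2\Big(\frac1r-\mu\Big).$$
Hence $r\ge1/(\nu+\mu)\ge e^M/5$.

Finally, by (A.2), the choice $n=\lfloor cR^{2/3}/\log^2R\rfloor$ gives budget at most $R$ and $M=\Theta(R^{2/3}/\log^5R)$. ∎

## A.4 Auxiliary Lemmas

The first three results can be found in Vershynin (2018). Below, $\xi$ is a standard Gaussian vector.

**(F1) Sudakov's inequality.** If $v_1,\dots,v_k$ have pairwise distances at least $\rho$, then $\rho\sqrt{\log k}\le C\,\mathbb E\max_j\langle\xi,v_j\rangle$.

**(F2) Gaussian concentration.** For every matrix $U$ and $t\ge0$,
$$\Pr\big(\|U^\top\xi\|_2>\|U\|_F+t\|U\|_{sp}\big)\le e^{-t^2/2}.$$

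**(F3) Johnson–Lindenstrauss lemma.** Given $k\ge2$ vectors in a unit ball and $0<\varepsilon<\frac12$, some linear map into dimension $O(\varepsilon^{-2}\log k)$ changes all their inner products and squared norms by at most $\varepsilon$.

**(F4) Jackson's theorem.** For $0<\varepsilon\le1$, a 1-Lipschitz function on $[-1,1]$ is uniformly within $\varepsilon$ of a polynomial of degree $O(1/\varepsilon)$. If the function vanishes at zero, the absolute coefficients of this polynomial sum to at most $e^{O(1/\varepsilon)}$. To see this, note that its Chebyshev coefficients have absolute value at most $4$, and the $j$-th Chebyshev polynomial has absolute coefficient sum at most $3^j$.

**(F5) Funk–Hecke formula.** Equip $S^3$ with the uniform probability measure. Let $(S_tb)(u)$ be the average of $b$ over $\{i:\langle u,i\rangle=t\}$. For $0<\theta<\pi$, the operator $S_{\cos\theta}$ acts on spherical harmonics of degree $j-1$ as multiplication by $\sin(j\theta)/(j\sin\theta)$.

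**(F6) Forster (2002).** Let $a_1,\dots,a_N\in\mathbb R^r$ with $N\ge r$, and suppose that every $r$ of them are linearly independent. There is an invertible $Q$ such that the unit vectors $\tilde a_u=Qa_u/\|Qa_u\|_2$ satisfy $\sum_u\tilde a_u\tilde a_u^\top=(N/r)I_r$.
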